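\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toL}{\stackrel{\mathcal L}{\to}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Expectile Asymptotics from an Exact Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short common proof of the limit theorems of Holzmann and Klar for
sample expectiles: uniform consistency, asymptotic linearization, the
non-normal limit at a point mass, and the uniform central limit theorem. The
estimation error is exactly a sample mean divided by a random slope. This
slope is bounded away from zero, and the Glivenko--Cantelli theorem determines
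its behaviour. Tightness of the expectile process follows from the
Cauchy--Schwarz inequality. Neither general M- or Z-estimation theory nor
entropy bounds or a delta method are needed. The argument also gives the limit
for heavy-tailed laws with point masses, and a necessary and sufficient
continuity condition for the uniform central limit theorem.
\end{abstract}

\section{Introduction}

Expectiles, due to \citet{newey}, are related to the mean as quantiles are to
the median. They are used in regression and, because of their coherence at
levels $\tau\ge1/2$, in risk measurement \citep{bellini}. If $Y$ has
distribution function $F$ and $E|Y|<\infty$, its expectile
$\mu_\tau=\mu_\tau(F)$ at level $\tau\in(0,1)$ minimizes
$x\mapsto E\,S_\tau(x,Y)$, where
\[
 S_\tau(x,y)=\frac{\tau}{2}\big[((y-x)^+)^2-(y^+)^2\big]
            +\frac{1-\tau}{2}\big[((y-x)^-)^2-(y^-)^2\big]
\]
and $u^\pm=\max(\pm u,0)$.

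\citet{hk}, henceforth HK, describe the large-sample behaviour of sample
expectiles in four theorems, each with a separate proof. Uniform consistency
(their Theorem~2) comes from a sign-change argument and a discretization. The
linearization (Theorem~3) is deduced from results of \citet{arcones} on
M-estimators. The limit law in the presence of a point mass (Theorem~7) uses a
rate theorem, a local empirical process expansion and the argmax theorem. The
uniform central limit theorem (Theorem~8) uses the theorem of \citet{vaart95}
on infinite-dimensional Z-estimators, whose hypotheses are checked by two
bracketing arguments.

In this note we obtain all four theorems, under the same or weaker
assumptions, from one identity. The point is to take a difference quotient of
the \emph{empirical} estimating function, rather than of its expectation. The
quotient is affine in the empirical distribution function, so it is controlled
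by the Glivenko--Cantelli theorem even though it is taken over a random
interval. The error of the linearization is then small \emph{relative} to the
leading term. Hence no rate of convergence has to be established beforehand,
and no remainder process has to be estimated on the scale $n^{-1/2}$.

Section~\ref{sec:results} states the identity, followed by consistency in
Section~\ref{sec:cons}, the linearization and stable limits in
Section~\ref{sec:lin}, and the results for finite variance in
Section~\ref{sec:var}. Section~\ref{sec:example} illustrates the identity for
a discrete law. The proofs are in Section~\ref{sec:proofs}. For the four
theorems they use, from probability theory, only the strong law of large
numbers, the Glivenko--Cantelli theorem, the multivariate central limit
theorem and the basic facts on weak convergence.

The closest earlier work is that of \citet{zh}, who prove convergence of the
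expectile process in the hypi-semimetric without continuity assumptions. The
increment formula (\ref{eq:increment}) below is Lemma~11 in their preprint,
and it also follows from formula~(4) of HK. They apply it to $F$. To pass from
the empirical to the population equation they therefore still need a
stochastic equicontinuity estimate, which they prove by bracketing, and they
conclude with a generalized delta method. Applying the formula to the
empirical distribution function removes both steps from the proof of the
theorems of HK.

Expanding an empirical estimating equation is itself an old device, used by
\citet{cramer} for smooth likelihoods. For a single level and finite variance
there are also the monotonicity argument of \citet{huber} and, as HK point
out, the convexity argument of \citet{hjort}. Both study the criterion at the
moving points $\mu_\tau+h/\sqrt n$, which we do not need to do. \citet{kz}
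treat a single level by quasi-Hadamard differentiability, under a stronger
integrability condition. The piecewise linearity of the expectile score is
used to bound linearization errors by \citet{fernandes} for conditional
expectiles and by \citet{lee} for online estimation. Finally,
\citet[Lemma~3.1]{lu} state a uniform Bahadur representation under the
hypotheses of Theorem~8 of HK; we have not examined its proof, which is in an
online appendix.

\section{Limit theorems for sample expectiles}\label{sec:results}

For a distribution function $G$ with finite mean, write
\[
 I_\tau(x,y)=\tau(y-x)^+-(1-\tau)(y-x)^-,\qquad
 I_\tau(x,G)=\int I_\tau(x,y)\,dG(y)
\]
for the identification function and its mean. For $p\in[0,1]$ put
\[
 d_\tau(p)=\tau(1-p)+(1-\tau)p=\tau+(1-2\tau)p\ \ge\ \min(\tau,1-\tau).
\]

\begin{prop}\label{prop:basic}
Let $G$ be any distribution function with finite mean, and $\tau\in(0,1)$.\\
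(i) For all $x,x'\in\R$,
\begin{equation}\label{eq:increment}
 I_\tau(x,G)-I_\tau(x',G)=\int_x^{x'}d_\tau\big(G(t)\big)\,dt .
\end{equation}
(ii) The function $I_\tau(\cdot,G)$ is strictly decreasing and has a zero
$\mu_\tau(G)$, which is the unique minimizer of
$\int S_\tau(\cdot,y)\,dG(y)$. For every $x\in\R$,
\begin{equation}\label{eq:secant}
 \mu_\tau(G)-x=\frac{I_\tau(x,G)}{d_\tau(p)},\qquad\text{where}\quad
 p=\int_0^1G\big(x+s(\mu_\tau(G)-x)\big)\,ds .
\end{equation}
(iii) The map $\tau\mapsto\mu_\tau(G)$ is continuous and nondecreasing.
\end{prop}

\subsection{The exact identity and uniform consistency}\label{sec:cons}

Throughout, $Y,Y_1,Y_2,\dots$ are independent with common distribution
function $F$, and $E|Y|<\infty$. We denote the empirical distribution function
of $Y_1,\dots,Y_n$ by $\hat F_n$ and the sample expectile by
$\hat\mu_{\tau,n}=\mu_\tau(\hat F_n)$. By Proposition~\ref{prop:basic} it is
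continuous in $\tau$, and it is measurable because
$\{\hat\mu_{\tau,n}\le x\}=\{I_\tau(x,\hat F_n)\le0\}$. Let
\[
 \bar I_n(\tau)=I_\tau(\mu_\tau,\hat F_n)
 =\frac1n\sum_{k=1}^nI_\tau(\mu_\tau,Y_k),
\]
an average of centred i.i.d.\ variables. For $G=\hat F_n$ and $x=\mu_\tau$,
formula (\ref{eq:secant}) becomes the identity on which this note rests:
\begin{equation}\label{eq:main}
 \hat\mu_{\tau,n}-\mu_\tau=\frac{\bar I_n(\tau)}{d_\tau(p_{\tau,n})},\qquad
 p_{\tau,n}=\int_0^1\hat F_n\big(\mu_\tau+s(\hat\mu_{\tau,n}-\mu_\tau)\big)\,ds .
\end{equation}
It holds for every sample and every level. From now on $T=[\tau_l,\tau_u]$
with $0<\tau_l\le\tau_u<1$. The first consequence is Theorem~2 of HK.

\begin{theorem}\label{thm:cons}
Almost surely, $\sup_{\tau\in T}|\hat\mu_{\tau,n}-\mu_\tau|\to0$.
\end{theorem}

\subsection{Linearization and stable limits}\label{sec:lin}

In (\ref{eq:main}), $p_{\tau,n}$ is the average of $\hat F_n$ over a short
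interval to the right or to the left of $\mu_\tau$, according to the sign of
$\bar I_n(\tau)$. With $F(x-)=P(Y<x)$, we therefore define
\[
 \sigma_1(\tau)=\frac1{d_\tau(F(\mu_\tau))},\qquad
 \sigma_2(\tau)=\frac1{d_\tau(F(\mu_\tau-))},\qquad
 g_\tau(w)=\sigma_1(\tau)\,w^+-\sigma_2(\tau)\,w^- .
\]
We have $\sigma_1=\sigma_2$ on $T$, that is, $g_\tau(w)=\sigma_1(\tau)w$, if
and only if
\begin{equation}\label{eq:C}
 (1-2\tau)\,P(Y=\mu_\tau)=0\qquad\text{for all }\tau\in T. \tag{C}
\end{equation}

\begin{theorem}[Linearization with relative error]\label{thm:lin}
Suppose that $T$ is a single point or that (\ref{eq:C}) holds. Then there are
random variables $\varepsilon_n$ with $\varepsilon_n\to0$ almost surely and
\begin{equation}\label{eq:relative}
 \big|\hat\mu_{\tau,n}-\mu_\tau-g_\tau\big(\bar I_n(\tau)\big)\big|
 \le\varepsilon_n\,|\bar I_n(\tau)|\qquad\text{for all }\tau\in T .
\end{equation}
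In particular, for any fixed $\tau\in(0,1)$ and any numbers $a_n>0$ with
$a_n\bar I_n(\tau)=O_P(1)$,
\begin{equation}\label{eq:lin}
 a_n(\hat\mu_{\tau,n}-\mu_\tau)=g_\tau\big(a_n\bar I_n(\tau)\big)+o_P(1).
\end{equation}
\end{theorem}

If $F$ is continuous at $\mu_\tau$, then (\ref{eq:lin}) is Theorem~3 of HK,
without the requirements $a_n\to\infty$ and $\sup_na_n^2/n<\infty$. Since
$g_\tau$ is continuous, (\ref{eq:lin}) turns any limit law for the sample mean
$\bar I_n(\tau)$ into one for the expectile. For heavy tails this gives the
following result, which contains Corollaries~5 and~6 of HK and allows a point
mass at $\mu_\tau$.

\begin{cor}\label{cor:stable}
Let $1<\alpha<2$ and $P(\pm Y>y)=(c^\pm+o(1))\,y^{-\alpha}L(y)$ as
$y\to\infty$, with $L$ slowly varying, $c^\pm\ge0$ and $c^++c^->0$. For each
$\tau\in(0,1)$ there are a slowly varying function $L_1$ and an
$\alpha$-stable variable $\tilde Z$ such that
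\[
 \frac{n^{1-1/\alpha}}{L_1(n)}\,(\hat\mu_{\tau,n}-\mu_\tau)\toL g_\tau(\tilde Z).
\]
If $L\equiv1$, then with $b^+=\tau^\alpha c^+$ and $b^-=(1-\tau)^\alpha c^-$
one may take
\begin{equation}\label{eq:constants}
\begin{split}
 L_1&\equiv\Big(\frac{\pi(b^++b^-)}{2\Gamma(\alpha)\sin(\pi\alpha/2)}\Big)^{1/\alpha},\\
 E e^{iu\tilde Z}&=\exp\Big(-|u|^\alpha\Big[1-i\,\frac{b^+-b^-}{b^++b^-}
 \tan\Big(\frac{\pi\alpha}{2}\Big)\sign(u)\Big]\Big).
\end{split}
\end{equation}
\end{cor}

\begin{remark*}
The proofs of Theorems~\ref{thm:cons} and~\ref{thm:lin} use independence only
through the strong law and the Glivenko--Cantelli theorem. Both theorems
therefore hold for every stationary ergodic sequence with finite mean.
\end{remark*}

\subsection{Limit laws under finite variance}\label{sec:var}

The next statement is Theorem~7 of HK. It makes no continuity assumption.

\begin{theorem}\label{thm:atom}
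If $EY^2<\infty$, then for every $\tau\in(0,1)$
\[
 \sqrt n\,(\hat\mu_{\tau,n}-\mu_\tau)\toL\sigma_1(\tau)W^+-\sigma_2(\tau)W^-,
 \qquad W\sim N\big(0,E[I_\tau(\mu_\tau,Y)^2]\big).
\]
\end{theorem}

Our last result is the uniform central limit theorem. The space $C(T)$ of
continuous functions on $T$ carries the supremum norm $\|\cdot\|$.

\begin{theorem}\label{thm:process}
If $EY^2<\infty$ and (\ref{eq:C}) holds, then
$\big(\sqrt n\,(\hat\mu_{\tau,n}-\mu_\tau)\big)_{\tau\in T}$ converges weakly
in $C(T)$ to a centred Gaussian process with continuous paths and covariance
\[
 \sigma_1(\tau)\,\sigma_1(\tau')\,
 E\big[I_\tau(\mu_\tau,Y)\,I_{\tau'}(\mu_{\tau'},Y)\big],\qquad\tau,\tau'\in T.
\]
If $0<\operatorname{Var}Y<\infty$ and (\ref{eq:C}) fails, the process has no
Gaussian limit in $C(T)$.
\end{theorem}

Theorem~8 of HK is the first assertion for $F$ continuous on a neighbourhood
of $[\mu_{\tau_l},\mu_{\tau_u}]$. That assumption implies (\ref{eq:C}), by
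Proposition~\ref{prop:basic}\,(iii). Condition (\ref{eq:C}) is weaker: it
needs no neighbourhood, and it permits a point mass at the mean $\mu_{1/2}$.

\section{An illustration}\label{sec:example}

HK simulate the law with masses $0.4$, $0.5$, $0.1$ at the points $0,1,2$, for
which $\mu_{0.8}=1$. Here $\hat\mu_{0.8,n}\in[0,2]$, and $\hat F_n$ is
constant on $[0,1)$ and on $[1,2)$. With $\bar I_n=\bar I_n(0.8)$, identity
(\ref{eq:main}) thus reads
\[
 \hat\mu_{0.8,n}-1=\frac{\bar I_n^{\,+}}{0.8-0.6\,\hat F_n(1)}
                  -\frac{\bar I_n^{\,-}}{0.8-0.6\,\hat F_n(0)} .
\]
The denominators tend to $0.26$ and $0.56$, and
$\sqrt n\,\bar I_n\toL W\sim N(0,0.08)$. The two different scales in the limit
$W^+/0.26-W^-/0.56$ are therefore already visible in finite samples.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) For fixed $y$, the map $t\mapsto I_\tau(t,y)$ is continuous, with slope
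$-\tau$ for $t<y$ and slope $-(1-\tau)$ for $t>y$. Thus
\[
 I_\tau(x,y)-I_\tau(x',y)=\int_x^{x'}d_\tau\big(1_{\{y\le t\}}\big)\,dt .
\]
Integrate with respect to $dG(y)$, using Fubini's theorem and the fact that
$d_\tau$ is affine.

(ii) By (i) and $d_\tau\ge\min(\tau,1-\tau)>0$, the function $I_\tau(\cdot,G)$
is a continuous, strictly decreasing bijection of $\R$, so it has exactly one
zero. From $S_\tau(x,y)=-\int_0^xI_\tau(t,y)\,dt$ and
$|I_\tau(t,y)|\le|t|+|y|$ we get
$\int S_\tau(x,y)\,dG(y)=-\int_0^xI_\tau(t,G)\,dt$, and this is minimal
precisely at that zero. Formula (\ref{eq:secant}) is (\ref{eq:increment}) with
$x'=\mu_\tau(G)$ and $t=x+s(x'-x)$.

(iii) Apply (\ref{eq:secant}) at level $\tau'$ with $x=\mu_\tau(G)$. Since
$I_{\tau'}(x,y)-I_\tau(x,y)=(\tau'-\tau)|y-x|$,
\[
 \mu_{\tau'}(G)-\mu_\tau(G)
 =\frac{\tau'-\tau}{d_{\tau'}(p)}\int|y-\mu_\tau(G)|\,dG(y),
 \qquad d_{\tau'}(p)\ge\min(\tau',1-\tau').
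\]
This is nonnegative for $\tau'\ge\tau$ and tends to $0$ as $\tau'\to\tau$.
\end{proof}

In the remaining proofs we use the constants $\kappa=\min(\tau_l,1-\tau_u)$
and $K=\max_{\tau\in T}|\mu_\tau|$, so that $d_\tau\ge\kappa$ for $\tau\in T$,
and the random variables
\[
 U_n=\frac1n\sum_{k=1}^nY_k^+-EY^+,\qquad
 V_n=\frac1n\sum_{k=1}^nY_k^--EY^-,\qquad
 \Delta_n=\sup_{t\in\R}|\hat F_n(t)-F(t)| .
\]
All three tend to $0$ almost surely, by the strong law and the
Glivenko--Cantelli theorem, which holds for arbitrary $F$.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Take $x=0$ and $x'=\mu_\tau$ in (\ref{eq:increment}), once for $\hat F_n$ and
once for $F$, and subtract. As $I_\tau(\mu_\tau,F)=0$,
\begin{equation}\label{eq:numerator}
 \bar I_n(\tau)=\tau U_n-(1-\tau)V_n
 -(1-2\tau)\int_0^{\mu_\tau}(\hat F_n-F)(t)\,dt .
\end{equation}
Hence, by (\ref{eq:main}),
\[
 \delta_n:=\sup_{\tau\in T}|\hat\mu_{\tau,n}-\mu_\tau|
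 \le\kappa^{-1}\big(|U_n|+|V_n|+K\Delta_n\big)\to0\quad\text{a.s.}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Define the deterministic, nondecreasing function
\[
 \omega(r)=\sup_{\tau\in T}\,|1-2\tau|\,P\big(0<|Y-\mu_\tau|\le r\big),
 \qquad r\ge0 .
\]
Let $\tau\in T$. Put $q=F(\mu_\tau)$ if $\hat\mu_{\tau,n}\ge\mu_\tau$, and
$q=F(\mu_\tau-)$ otherwise. By (\ref{eq:main}), $\bar I_n(\tau)$ has the sign
of $\hat\mu_{\tau,n}-\mu_\tau$, so that
$g_\tau(\bar I_n(\tau))=\bar I_n(\tau)/d_\tau(q)$. For
$t=\mu_\tau+s(\hat\mu_{\tau,n}-\mu_\tau)$ with $0<s\le1$, the number
$|F(t)-q|$ is the $F$-mass of $(\mu_\tau,t]$ in the first case and of
$(t,\mu_\tau)$ in the second. Since $|t-\mu_\tau|\le\delta_n$, it follows that
$|1-2\tau|\,|\hat F_n(t)-q|\le\Delta_n+\omega(\delta_n)$. Integrating over $s$
gives
\[
 \Big|\frac1{d_\tau(p_{\tau,n})}-\frac1{d_\tau(q)}\Big|
 \le\frac{|1-2\tau|\,|p_{\tau,n}-q|}{\kappa^2}
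 \le\frac{\Delta_n+\omega(\delta_n)}{\kappa^2}=:\varepsilon_n .
\]
Multiplication by $|\bar I_n(\tau)|$ yields (\ref{eq:relative}).

As $\Delta_n\to0$ and $\delta_n\to0$ almost surely, it remains to check that
$\omega(r)\to0$ for $r\to0$. If $T$ is a single point, this holds because the
events $\{0<|Y-\mu_\tau|\le r\}$ decrease to the empty set. If it fails for
general $T$, then by compactness there are $\eta>0$, $r_j\to0$ and
$\tau_j\to\tau\in T$ with
$|1-2\tau_j|\,P(|Y-\mu_{\tau_j}|\le r_j)\ge\eta$. Then $\tau\ne1/2$, and since
$\mu_{\tau_j}\to\mu_\tau$, every neighbourhood of $\mu_\tau$ has mass at least
$\eta$. So $P(Y=\mu_\tau)\ge\eta$, and (\ref{eq:C}) is violated.

For (\ref{eq:lin}), take $T=\{\tau\}$, multiply (\ref{eq:relative}) by $a_n$,
and use $a_ng_\tau(w)=g_\tau(a_nw)$.
\end{proof}

Corollary~\ref{cor:stable} needs the classical stable limit theorem in the
following form; see \citet[Theorems~2.2.8 and~2.2.15]{ekm}, and \citet{nolan}
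for the constants. Let $X,X_1,X_2,\dots$ be i.i.d.\ with $EX=0$ and
$P(\pm X>y)=(b^\pm+o(1))y^{-\alpha}L(y)$, where $1<\alpha<2$, $b^++b^->0$ and
$L$ is slowly varying. Then $\sum_{k\le n}X_k/(n^{1/\alpha}L_1(n))$ converges
in law to an $\alpha$-stable $\tilde Z$ for some slowly varying $L_1$. If
$L\equiv1$, then $L_1$ and $\tilde Z$ can be chosen as in
(\ref{eq:constants}).

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
The variable $X=I_\tau(\mu_\tau,Y)$ is centred, and for $y>0$
\[
 P(X>y)=P\big(Y>\mu_\tau+y/\tau\big),\qquad
 P(X<-y)=P\big(Y<\mu_\tau-y/(1-\tau)\big).
\]
By slow variation of $L$, it satisfies the tail condition above with
$b^+=\tau^\alpha c^+$ and $b^-=(1-\tau)^\alpha c^-$. Thus
$a_n\bar I_n(\tau)\toL\tilde Z$ for $a_n=n^{1-1/\alpha}/L_1(n)$, and
(\ref{eq:lin}) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atom}]
The central limit theorem gives $\sqrt n\,\bar I_n(\tau)\toL W$. Now use
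(\ref{eq:lin}) with $a_n=\sqrt n$ and the continuity of $g_\tau$.
\end{proof}

With the multivariate central limit theorem, the same two lines give the joint
limit at finitely many levels, and in particular Corollary~4 of HK.

For the last proof, recall that by Prokhorov's theorem a tight sequence in
$C(T)$ with convergent finite-dimensional distributions converges weakly in
$C(T)$ \citep[Sections~5 and~7]{billingsley}. Our tightness argument is the
usual proof that the Sobolev space $H^1$ of an interval embeds compactly into
the continuous functions.

\begin{proof}[Proof of Theorem~\ref{thm:process}]
Let $Z_n=\sqrt n\,\bar I_n$, and define $R_n\ge0$ by
\[
 R_n^2=n\Big(U_n^2+V_n^2+\int_{-K}^K(\hat F_n-F)^2(t)\,dt\Big).
\]
Then
\[
 ER_n^2=\operatorname{Var}Y^++\operatorname{Var}Y^-
 +\int_{-K}^KF(t)\big(1-F(t)\big)\,dt\le EY^2+K/2 .
\]
By the Cauchy--Schwarz inequality,
$\sqrt n\,\big|\int_x^{x'}(\hat F_n-F)(t)\,dt\big|\le R_n|x-x'|^{1/2}$ for
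$x,x'\in[-K,K]$. Hence (\ref{eq:numerator}) gives, for $\tau,\tau'\in T$ and
with $c=1+\sqrt K$,
\[
 |Z_n(\tau)|\le c\,R_n,\qquad
 |Z_n(\tau)-Z_n(\tau')|
 \le R_n\big(2c\,|\tau-\tau'|+|\mu_\tau-\mu_{\tau'}|^{1/2}\big).
\]
On the event $\{R_n\le M\}$, the path $Z_n$ therefore lies in a bounded,
equicontinuous subset of $C(T)$ that does not depend on $n$. This set is
relatively compact by the Arzel\`a--Ascoli theorem, and
$P(R_n>M)\le(EY^2+K/2)/M^2$. So $(Z_n)$ is tight. Together with the
multivariate central limit theorem this gives $Z_n\toL Z$ in $C(T)$, where $Z$
is centred Gaussian with covariance
$E[I_\tau(\mu_\tau,Y)I_{\tau'}(\mu_{\tau'},Y)]$.

Assume (\ref{eq:C}). Then $\tau\mapsto(1-2\tau)F(\mu_\tau)$ is continuous on
$T$: at $\tau\ne1/2$ because $F$ is continuous at $\mu_\tau$, and at
$\tau=1/2$ because $F$ is bounded. Thus $\sigma_1\in C(T)$ and
$\sigma_1Z_n\toL\sigma_1Z$. By (\ref{eq:relative}),
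\[
 \big\|\sqrt n\,(\hat\mu_{\cdot,n}-\mu_\cdot)-\sigma_1Z_n\big\|
 \le\varepsilon_n\|Z_n\|=o_P(1),
\]
and Slutsky's lemma proves the first assertion.

Finally, let $\operatorname{Var}Y>0$ and let (\ref{eq:C}) fail at $\tau$. Then
$\sigma_1(\tau)\ne\sigma_2(\tau)$, and $W$ in Theorem~\ref{thm:atom} is
nondegenerate, since $I_\tau(\mu_\tau,y)$ vanishes only at $y=\mu_\tau$. The
limit $g_\tau(W)$ has median $0$ and mean
$(\sigma_1(\tau)-\sigma_2(\tau))\,EW^+\ne0$. It is therefore not normal, which
excludes a Gaussian limit of the process.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arcones(2000)]{arcones}
Arcones, M.A., 2000. M-estimators converging to a stable limit.
\emph{J. Multivariate Anal.} 74, 193--221.

\bibitem[Bellini et al.(2014)]{bellini}
Bellini, F., Klar, B., M\"uller, A., Rosazza Gianin, E., 2014. Generalized
quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 41--48.

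\bibitem[Billingsley(1999)]{billingsley}
Billingsley, P., 1999. \emph{Convergence of Probability Measures}, 2nd ed.
Wiley.

\bibitem[Cram\'er(1946)]{cramer}
Cram\'er, H., 1946. \emph{Mathematical Methods of Statistics}. Princeton
University Press.

\bibitem[Embrechts et al.(1997)]{ekm}
Embrechts, P., Kl\"uppelberg, C., Mikosch, T., 1997. \emph{Modelling Extremal
Events for Insurance and Finance}. Springer.

\bibitem[Fernandes et al.(2026)]{fernandes}
Fernandes, M., Henriques, V., Mendes, E.F., 2026. Estimation risk in
conditional expectiles. arXiv:2609.02673.

\bibitem[Hjort and Pollard(1993)]{hjort}
Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex
processes. Preprint, arXiv:1107.3806.

\bibitem[Holzmann and Klar(2016)]{hk}
Holzmann, H., Klar, B., 2016. Expectile asymptotics.
\emph{Electron. J. Stat.} 10, 2355--2371. arXiv:1509.06866.

\bibitem[Huber(1964)]{huber}
Huber, P.J., 1964. Robust estimation of a location parameter.
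\emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Kr\"atschmer and Z\"ahle(2017)]{kz}
Kr\"atschmer, V., Z\"ahle, H., 2017. Statistical inference for expectile-based
risk measures. \emph{Scand. J. Stat.} 44, 425--454. arXiv:1601.05261.

\bibitem[Lee et al.(2026)]{lee}
Lee, Y., Zummo, J., Wu, W.B., 2026. Limit theory for online expectile
estimation under short and long range dependence. arXiv:2610.16030.

\bibitem[Lu and Song(2026)]{lu}
Lu, H., Song, X., 2026. Tuning-free tests for treatment effect heterogeneity
via expectile processes. arXiv:2610.25986.

\bibitem[Newey and Powell(1987)]{newey}
Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and
testing. \emph{Econometrica} 55, 819--847.

\bibitem[Nolan(2020)]{nolan}
Nolan, J.P., 2020. \emph{Univariate Stable Distributions}. Springer.

\bibitem[van der Vaart(1995)]{vaart95}
van der Vaart, A.W., 1995. Efficiency of infinite-dimensional M-estimators.
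\emph{Statist. Neerlandica} 49, 9--30.

\bibitem[Zwingmann and Holzmann(2020)]{zh}
Zwingmann, T., Holzmann, H., 2020. Weak convergence of quantile and expectile
processes under general assumptions. \emph{Bernoulli} 26, 323--351. Numbering
and proof as in the preprint arXiv:1706.04668.

\end{thebibliography}
\end{document}
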